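# Non-Holonomic Conformal Correlators and a No-Go Theorem for Neural Networks of Finite Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in a unitary CFT in $d\ge3$ with a discrete spectrum, a stress tensor and no higher-spin currents, the four-point function of every bosonic primary other than the identity is non-holonomic. For scalars we also exclude linear partial and algebraic ordinary differential equations, each under one further assumption on the twist spectrum. It follows that no such CFT arises from the neural network construction of [1,2] when the parameter integrals are built from finitely many powers and exponentials of polynomials. This holds for any integer spin, depth and pattern of parameter sharing, and also in the infinite-width limit of i.i.d. copies.

## 1 Introduction

A neural network with random parameters is a random field, and at infinite width this field is typically Gaussian [3]. The neural network-field theory (NN/FT) correspondence turns this observation into a way of defining field theories [4], with interactions supplied by finite width or by correlations among the parameters [5]. Every probability measure on tempered distributions has a description of this kind with countably many parameters [6]. The practical question is which theories have a description that can be written down.

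Halverson, Naskar and Tian [1] brought conformal symmetry into this framework through the embedding formalism. One computes the correlators of a rotation-invariant ensemble of homogeneous networks on $\mathbb R^{d+2}$, Wick rotates them, and restricts them to the null cone. The algebraic structure of the resulting theories is studied in [7]. Dogra, Halverson and Naskar [2] added spin by means of the neuron

$$
\mathcal F(X,Z)=(\tilde\Theta\cdot X)^{-\Delta-J}\big((\Theta\cdot X)(\eta\cdot Z)-(\eta\cdot X)(\Theta\cdot Z)\big)^J, \tag{1.1}
$$

and obtained the 4d Maxwell CFT from infinitely many i.i.d. copies. The unitary theories found in this way are all free or generalized free. It is proposed in [2] that other architectures, shared parameters or non-Gaussian densities could be used to reverse-engineer more general CFTs.

In this work we find an obstruction to that proposal which comes from the CFT itself. Consider a unitary CFT in $d\ge3$ with a discrete spectrum and a stress tensor. We call it *interacting* if its conserved symmetric traceless currents have bounded spin, as is the case when there are no higher-spin currents. We prove the following for such a theory.

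1. No four-point function $\langle OOOO\rangle$ of a bosonic primary $O\ne1$, of any spin, is holonomic (Theorem 3). One of its components obeys no linear ODE with polynomial coefficients, even on collinear points.
2. The four-point function of a scalar $\phi$ obeys no linear PDE with polynomial coefficients in the cross ratios, provided the infinitely degenerate twists in $\phi\times\phi$ lie in finitely many classes modulo the integers (Theorem 4).
3. It obeys no nonlinear algebraic ODE in a cross ratio, provided the twists below $2\Delta_\phi$ do not accumulate from above (Theorem 5).

The correlators of (1.1) with Gaussian parameters are holonomic. So are those of finite ReLU networks of any depth with density $e^{-\text{polynomial}}$. The property survives Wick rotation, rescaling and the i.i.d. large-$N$ limit. None of these networks can therefore produce an interacting CFT (Theorem 7). Under their extra assumptions, the second and third results extend this to a parameter with an arbitrary distribution and to networks with several infinite-width layers (Theorem 8).

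Harvey [8] and Ferko and Mutchler [9] have shown that finite-width ensembles typically violate reflection positivity or clustering. Our obstruction is of a different kind, since it persists after analytic continuation and at infinite width. Its physical origin is the lightcone bootstrap [12,13], where stress tensor exchange produces a logarithm that is read as a negative anomalous dimension at large spin. The way infinite towers of currents remove this logarithm is discussed in [14]. The rigorous results of [15,16] give infinitely many operators with twist near $2\Delta_\phi$, but allow all of them to have twist exactly $2\Delta_\phi$, as in a free theory. We need infinitely many *distinct* twists, and we prove this for any integer spin by a positivity argument. Non-holonomicity has also been studied recently for the 3d Ising model on the lattice [17,18]. That work concerns dependence on the couplings and uses different methods.

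Section 2 lists our assumptions and reviews four-point functions in a plane. Section 3 contains the results on differential equations, and Section 4 applies them to networks. Section 5 discusses what remains possible. The longer proofs are in Appendix A.

## 2 Review of Four-Point Functions in a Plane

By a CFT we mean a theory in $d\ge3$ with the following standard properties.

1. **Unitarity and discreteness.** The Hilbert space of radial quantization is an orthogonal sum of unitary conformal multiplets. The vacuum is unique, and there are finitely many states below any dimension.
2. **OPE and crossing.** Correlators are conformally covariant, permutation symmetric, real analytic at separated points, and given by convergent sums over states [19].
3. **Stress tensor.** There is a symmetric traceless conserved primary $T_{\mu\nu}$ whose flux gives the dilatation generator.

A bosonic primary of dimension $\Delta$ and $SO(d)$ highest weight $(\ell_1,\ell_2,\dots)$ has twist $\tau=\Delta-\ell_1$. For $d=3$ we set $\ell_2=0$. We use the unitarity bounds [20] in the following form. Every primary except the identity has $\tau\ge(d-2)/2$. If $\ell_1>|\ell_2|$, then $\tau\ge d-2$, with equality only for conserved currents.

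Fix a plane with complex coordinates $z,\bar z$. It is preserved by $\mathfrak{sl}_2\times\mathfrak{sl}_2$ and by the transverse rotations $SO(d-2)$. A state of dimension $E$ and angular momentum $s$ in the plane has weights $h=(E+s)/2$ and $\bar h=(E-s)/2$. In a multiplet of twist $\tau$, both weights lie in $\frac\tau2+\frac12\mathbb N$, where $\mathbb N=\{0,1,\dots\}$. We call the lowest-weight states of $\mathfrak{sl}_2\times\mathfrak{sl}_2$ *plane primaries*.

Let $O\ne1$ be a bosonic primary of dimension $\Delta$, taken together with its conjugate if it is complex. Fix $s$, and let $O_1,\dots,O_n$ be an orthonormal self-conjugate basis for the components of $O$ with angular momentum $s$. These are plane primaries with weights $h_O,\bar h_O>0$. Define

$$
F(z,\bar z)=\frac1{n^2}\sum_{i,j}\langle O_i|\,O_j(1)\,O_j(z,\bar z)\,|O_i\rangle. \tag{2.1}
$$

For a real scalar this is the usual four-point function.

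The blocks of $\mathfrak{sl}_2$ are $k_h(z)=z^h\,{}_2F_1(h,h;2h;z)$, with $k_0=1$ [21]. Decomposing the states $O_j(z,\bar z)|O_i\rangle$ gives

$$
F=z^{-2h_O}\bar z^{-2\bar h_O}\sum_{h,\bar h}p_{h,\bar h}\,k_h(z)k_{\bar h}(\bar z),\qquad p_{h,\bar h}>0. \tag{2.2}
$$

The map $z\to1-z$ turns the summand of (2.1) into $\langle O_i|O_i(1)O_j(1-z,1-\bar z)|O_j\rangle$. Decomposing the state $\psi=n^{-1}\sum_jO_j(1-z,1-\bar z)|O_j\rangle$ gives

$$
F=(1-z)^{-2h_O}(1-\bar z)^{-2\bar h_O}\Big[1+\sum_{h,\bar h>0}q_{h,\bar h}\,k_h(1-z)k_{\bar h}(1-\bar z)\Big],\qquad q_{h,\bar h}>0. \tag{2.3}
$$

Since $\psi$ is an $SO(d-2)$ singlet, only singlet plane primaries appear in (2.3).

Each block is a series with nonnegative coefficients. Both expansions converge on the diagonal $0<z=\bar z<1$, so they converge absolutely for independent $z,\bar z\in(0,1)$. They agree there by analytic continuation. Collecting powers of $z$ in (2.2), we write

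$$
F(z,\bar z)=\sum_{a\in\mathcal A}z^aF_a(\bar z),\qquad F_a>0\text{ on }(0,1). \tag{2.4}
$$

Here $\mathcal A\subset[-2h_O,\infty)$ consists of the numbers $h-2h_O+m$ that occur, with $m\in\mathbb N$. For a scalar, $a=0$ corresponds to the double-twist value $\tau=2\Delta$.

We also need the classical expansion of ${}_2F_1$ at argument one. For $h>0$,

$$
k_h(1-z)=A(z)\log(1/z)+B(z),\qquad A(0)=\frac{\Gamma(2h)}{\Gamma(h)^2}>0, \tag{2.5}
$$

with $A$ and $B$ holomorphic in $|z|<1$.

## 3 Differential Equations for Conformal Correlators

### 3.1 Twists below the double-twist value

The stress tensor and the word "interacting" enter only through the following lemma, which is proved in Appendix A.1.

**Lemma 1.** *In an interacting CFT, $s$ can be chosen so that the terms of the sum in (2.3) with $\bar h\le(d-2)/2$ form a finite, nonempty set.*

We fix such an $s$ from now on. The smallest $\bar h$ in that sum, which we call $\beta$, is then isolated and is carried by finitely many terms.

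**Proposition 2.** *In an interacting CFT, $\mathcal A$ has infinitely many negative elements. In particular, for a scalar $\phi$ the OPE $\phi\times\phi$ contains infinitely many distinct twists strictly below $2\Delta_\phi$.*

*Proof.* Put $y=1-\bar z$, $D_z=z\partial_z$ and $H(z,y)=y^{2\bar h_O}F(z,1-y)$. By (2.3), (2.5) and Lemma 1,

$$
H=(1-z)^{-2h_O}+y^\beta\big(A(z)\log(1/z)+B(z)\big)+R(z,y), \tag{3.1}
$$

where $A,B$ are holomorphic near $0$ and $A(0)>0$. The function $(1-z)^{2h_O}R$ is a nonnegative combination of monomials $(1-z)^ey^b$ with $e\ge0$ and $b\ge\beta'$, for some $\beta'>\beta$.

We first bound $R$ uniformly. Let $0<z,y\le\frac12$, and let $\zeta\in\mathbb C$ satisfy $|\zeta-z|\le z/2$. Then $\frac14\le|1-\zeta|\le1-z/2$, so positivity gives

$$
|R(\zeta,y)|\le4^{2h_O}(2y)^{\beta'}H(z/2,1/2)\le C\,y^{\beta'}z^{-2h_O}.
$$

The last step uses (2.4). Cauchy's estimates then give, for every $k$,

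$$
D_z^kR=O\big(y^{\beta'}z^{-2h_O}\big). \tag{3.2}
$$

The exponents in this bound do not depend on $k$.

Suppose that $\mathcal A$ has finitely many negative elements. Set $\kappa=(\beta'-\beta)/4h_O$, choose $N$ with $(N+1)\kappa>\beta$, and define

$$
Q(t)=t\prod_{a\in\mathcal A,\ a<0}(t-a)\ \prod_{m=1}^N(t-m)^2.
$$

This polynomial vanishes at the negative elements of $\mathcal A$ and is nonnegative on $[0,\infty)$. By (2.4),

$$
Q(D_z)H\ge0. \tag{3.3}
$$

Now apply $Q(D_z)$ to (3.1). It kills $1,z,\dots,z^N$, and it sends $\log(1/z)$ to $-Q'(0)<0$. With (3.2) this gives

$$
Q(D_z)H=O(z^{N+1})-y^\beta\big[A(0)Q'(0)+O(z\log z)\big]+O\big(y^{\beta'}z^{-2h_O}\big).
$$

On the curve $z=y^\kappa$ all the error terms are $o(y^\beta)$ as $y\to0$. The right-hand side is therefore negative for small $y$, which contradicts (3.3). ∎

### 3.2 Linear ordinary differential equations

An analytic function is *holonomic* if it obeys, in each variable, a nonzero linear ODE whose coefficients are polynomials in all the variables.

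**Theorem 3.** *Let $O\ne1$ be a bosonic primary, of any spin, in an interacting CFT. The dimensions in $O\times O$ occupy infinitely many classes modulo $\mathbb Z$, and $F(x,x)$ obeys no nonzero linear ODE with polynomial coefficients. In particular, $\langle OOOO\rangle$ is not holonomic.*

*Proof.* Suppose the dimensions $h+\bar h$ in (2.2) lie in finitely many classes modulo $\mathbb Z$. Since $h-\bar h\in\mathbb Z$, the set $\mathcal A$ then lies in finitely many classes modulo $\frac12\mathbb Z$. It is bounded below, so it has finitely many negative elements. This contradicts Proposition 2.

By positivity, each dimension contributes a nonzero term $x^{h+\bar h-2\Delta}$ to $F(x,x)$. After multiplication by a power of $x$, a linear ODE takes the form $\sum_{k\ge0}x^k\chi_k(x\partial_x)F=0$, with polynomials $\chi_k$ and $\chi_0\ne0$. The smallest exponent in each class modulo $\mathbb Z$ must be a root of $\chi_0$. This allows only finitely many classes, so there is no such equation.

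Finally, $F(x,x)$ is obtained from $\langle OOOO\rangle$ by adding components, fixing coordinates, and sending one point to infinity after a rescaling. Appendix A.4 shows that these operations preserve the existence of an ODE. ∎

### 3.3 Partial and nonlinear differential equations

For a real scalar primary $\phi\ne1$ we can exclude two larger classes of equations. Each needs an assumption on the twists in $\phi\times\phi$.

**(FD) Finite degeneracy.** The twists that are shared by infinitely many primaries lie in finitely many classes modulo $\mathbb Z$. There may be none.

**(W) No accumulation from above.** The twists below $2\Delta_\phi$ contain no infinite strictly decreasing sequence.

Both agree with the numerical picture of $\sigma\times\sigma$ in the 3d Ising model [22]. We do not derive them from the axioms.

**Theorem 4.** *Let $\phi$ be a real scalar in an interacting CFT, and assume* (FD). *Then $F(z,\bar z)$ obeys no nonzero linear PDE with polynomial coefficients.*

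A single PDE leaves room for infinitely many twists, so the argument for Theorem 3 does not apply. Instead we isolate the twists near $2\Delta_\phi$ in one channel and a single twist in the other. The logarithm (2.5) then forces that single twist to be a root of a fixed polynomial. The proof is in Appendix A.2.

**Theorem 5.** *Let $\phi$ be a real scalar in an interacting CFT, and assume* (W). *For each fixed $\bar z\in(0,1)$, the functions $z,\ F,\ \partial_zF,\ \partial_z^2F,\dots$ are algebraically independent over $\mathbb C$.*

Here Proposition 2 and (W) produce exponents that increase to a finite limit. No solution of an algebraic differential equation can begin with such a sequence. The proof is in Appendix A.3.

## 4 Unitary CFTs as NN-CFTs

We now turn to networks. The argument has three steps.

1. A parameter integral of fixed size obeys a differential equation of bounded order and degree.
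2. Such bounds are preserved by Wick rotation and by the limits used in [1,2].
3. The resulting equation contradicts Section 3.

### 4.1 Networks of finite type

By homogeneity it is enough to evaluate the network at the points

$$
X(x,u)=\Big(2ux,\ u(1-x^2),\ \tfrac12(1-u^2)(1+x^2)\Big)\in\mathbb R^{d+2},\qquad x\in\mathbb R^d,\quad 0<u<1, \tag{4.1}
$$

with polarizations along $\partial X/\partial x^\mu$. Their length $|X|=\frac12(1+u^2)(1+x^2)$ is also a polynomial. Wick rotation and restriction to the null cone amount to the continuation $u\to i$, where (4.1) becomes a constant multiple of the Poincaré section. We write $\xi$ for the list of all inputs, for example $(x_i,u_i)_{i=1}^4$.

Let $f_+^\lambda$ equal $f^\lambda$ where $f>0$, and zero elsewhere. An *elementary integral* is

$$
I(\xi)=\int_{\mathbb R^m}d\Theta\ e^{-S(\Theta,\xi)}\prod_{j=1}^k f_j(\Theta,\xi)_+^{\lambda_j}, \tag{4.2}
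$$

where the $f_j$ are real polynomials and $S$ is a complex polynomial. On the region where all $f_j>0$ we require $\operatorname{Re}S\ge\epsilon|\Theta|-C$ with $\epsilon>0$, locally uniformly for $\xi$ in an open set. The integral converges for $\operatorname{Re}\lambda_j\ge0$. For other exponents it is defined by analytic continuation, as a distribution in $\xi$, wherever this continuation exists. Its *size* is the largest of $m$, $k$, the number of inputs, and the degrees of the polynomials.

A function is of **finite type** if it is obtained from elementary integrals by finitely many of the following operations.

1. Taking a linear combination of two functions.
2. Continuing analytically in the inputs.
3. Fixing some inputs at values where the function is analytic.
4. Taking the distributional limit of a sequence whose members are built from integrals of bounded size by a bounded number of operations.

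In the last operation the exponents, coefficients and normalizations may vary arbitrarily along the sequence.

This class contains the correlators of (1.1) for all $\Delta$ and $J$, since a branch of $f^\lambda$ is a combination of $f_+^\lambda$ and $(-f)_+^\lambda$. It contains the correlators of finite networks of any depth with ReLU or polynomial activations, followed by a layer of arbitrary powers. Indeed, the hidden layers are then piecewise polynomial. Parameters may be shared in any way. Their density may be any Gaussian, or any other density with the form of the integrand in (4.2). Differentiation, as in $F_{MN}=\partial_MA_N-\partial_NA_M$, gives a bounded number of integrals with shifted exponents.

The class also contains the infinite-width limits. For $N$ i.i.d. centered channels, the four-point function is

$$
\frac1N\,G^{(4)}+\Big(1-\frac1N\Big)\big(G^{(2)}G^{(2)}+\text{two permutations}\big), \tag{4.3}
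$$

where the $G^{(k)}$ are single-channel correlators. A product of elementary integrals is elementary, so the sizes in (4.3) do not grow with $N$. The same counting applies to polynomial composites such as $F_{MN}F^{MN}$. The rescaled limit $\Delta\to1$ of [2] is an instance of operation 4, and so is the removal of an overall divergent constant.

**Lemma 6.** *Let $\xi_1,\xi_2$ be inputs that are not fixed.*

*(a) A function of finite type is annihilated by a nonzero differential operator in $\partial_{\xi_1}$ with polynomial coefficients.*

*(b) Suppose each starting integral may also be averaged over one further input $c$ against an arbitrary measure, the average converging as a distribution. Then the resulting function is annihilated by a nonzero operator in $\partial_{\xi_1},\partial_{\xi_2}$ with polynomial coefficients.*

The proof, in Appendix A.4, is the counting argument of holonomic function theory [23–25], with attention to uniform bounds.

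### 4.2 The no-go theorem

**Theorem 7.** *Let $O\ne1$ be a bosonic primary, of any spin, in a CFT as defined in Section 2. Suppose that $\langle OOOO\rangle$ agrees with a network correlator of finite type on some open set of configurations. Then the CFT contains conserved symmetric traceless currents of arbitrarily large spin.*

*Proof.* By Lemma 6(a), every component of $\langle OOOO\rangle$ obeys an ODE in each coordinate on that open set. The configuration space is connected and the correlator is real analytic, so the equations hold everywhere. Thus $\langle OOOO\rangle$ is holonomic. By Theorem 3 the CFT is not interacting. ∎

Nothing was assumed about the network's other correlators, or about the positivity of its parameter density.

When the stress tensor is the only conserved spin-two current, the conclusion can be sharpened using [10,11]. In $d=3$, a higher-spin current forces the correlators of the conserved currents to be those of free bosons or free fermions [10]. In $d=4$ the only further possibility is free Maxwell fields [11]. In this sense the Maxwell CFT of [2] belongs to one of only three kinds of unitary 4d theory with a unique stress tensor that these networks could reach.

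### 4.3 Arbitrary densities and infinite-width layers

There are two natural ways to go beyond finite type. The first is to give one parameter a completely arbitrary distribution, for example the radius of $\Theta$ or the correlation between two neurons. This is the setting of Lemma 6(b).

The second is to stack infinite-width layers. If the preactivations at the four points are Gaussian with a nondegenerate covariance $K$, the moments of a finite block acting on them are of finite type in the entries of $K^{-1}$. The full correlator is a composition of such functions, and it need not be holonomic.

We call a correlator *layered* if it is obtained from a finite composition of analytic functions of finite type by analytic continuation, followed by a rescaled limit to the null cone. In this limit we require all $x$-derivatives to converge locally uniformly on some open set.

**Theorem 8.** *Let $\phi\ne1$ be a real scalar primary in an interacting CFT.*

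*(a) If* (FD) *holds, $\langle\phi\phi\phi\phi\rangle$ is not a correlator of the kind described in Lemma 6(b).*

*(b) If* (W) *holds, $\langle\phi\phi\phi\phi\rangle$ is not layered.*

*Proof.* (a) Take $\xi_1,\xi_2$ to be the coordinates of one point in the plane. Fix its transverse coordinates at zero and move the other points to $0,1,\infty$. Lemma 6(b) gives a linear PDE for $F$, which continues to independent $z,\bar z$. This contradicts Theorem 4.

(b) Call an analytic function *differentially algebraic* if its partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb C$. Holonomic functions have this property, because their derivatives span a finite-dimensional space over the rational functions.

The property is closed under composition. Algebraic relations among the $\partial^\alpha g$ remain true for the $(\partial^\alpha g)\circ f$, and the derivatives of $g\circ f$ are polynomials in these functions and in the derivatives of $f$.

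Before the limit, the correlator $\mathcal G$ therefore obeys $\mathcal P(\mathcal G,\partial_z\mathcal G,\dots,\partial_z^r\mathcal G)=0$ for a nonzero polynomial $\mathcal P$ with constant coefficients. Analytic continuation preserves this identity. Rescaling changes the coefficients of $\mathcal P$ but not its degree. Normalizing the coefficients and passing to a subsequence gives a nonzero relation for the limit. The same step sends the fourth point to infinity. The relation continues to independent $z,\bar z$ and contradicts Theorem 5. ∎

## 5 Discussions

We have shown that reverse-engineering an interacting unitary CFT with a stress tensor in $d\ge3$ is impossible within networks of finite type. A parameter integral of fixed size can carry only finitely many scaling dimensions modulo the integers. Stress tensor exchange forces infinitely many of them into each four-point function $\langle OOOO\rangle$. The same reasoning excludes any exact formula for these correlators as a finite sum of Euler or Coulomb-gas integrals, whether or not it comes from a network.

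The main hypotheses cannot be dropped. In $d=2$, the minimal models have Coulomb-gas correlators [29]. There the identity is accompanied by an infinite tower of twist-zero operators. The polynomial theories of [1,2] show that non-unitary examples of finite type are plentiful. Generalized free fields are unitary and of finite type, but have no stress tensor. For a theory without a stress tensor, our proofs still apply whenever the smallest $\bar h$ in the sum (2.3) is isolated and carried by finitely many terms.

Our results have limitations. They concern exact correlators and say nothing against approximation by networks of growing size. They do not cover activations such as $\tanh$, nested irrational powers, or densities containing arbitrary functions of several variables. We have not treated fermionic external operators, and we do not know whether (FD) and (W) can be removed. An exact interacting NN-CFT would need an ingredient outside our classes, such as a genuinely infinite set of correlated parameters.

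## A Calculation Details

### A.1 The lowest twist: proof of Lemma 1

**The set is nonempty.** Consider the trace of $T_{\mu\nu}(x)$ over the primary states of $O$. It is a rotation-covariant symmetric traceless tensor, so it equals

$$
c\,|x|^{-d}\Big(\frac{x_\mu x_\nu}{x^2}-\frac{\delta_{\mu\nu}}d\Big).
$$

Its flux gives $\Delta$ times the number of states, so $c\ne0$. The $zz$ component at the point $1$ is therefore nonzero. Splitting the trace by angular momentum, we find an $s$ for which $\sum_j\langle O_j|T_{zz}(1)|O_j\rangle\ne0$. For this $s$, the state $\psi$ overlaps with $|T_{zz}\rangle$, which is a plane primary with $\bar h=(d-2)/2$.

**The set is finite.** By the Poincaré–Birkhoff–Witt theorem, a multiplet is spanned by states $P_z^k\,w\,|v\rangle$. Here $|v\rangle$ is a primary state of maximal angular momentum $\ell_1$. It has $\bar h=\tau/2$ and lies in the $SO(d-2)$ representation $(\ell_2,\dots)$. The factor $w$ is a word in $P_{\bar z}$, the transverse translations, and the rotations that lower the angular momentum by one. Each letter raises $\bar h$ by at least $\frac12$ and is an $SO(d-2)$ scalar or vector.

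A bound on $\bar h$ bounds the length of $w$, and hence the number of such states at each level. Each plane primary contributes a $P_z$-descendant to every higher level. Therefore *a multiplet contains finitely many plane primaries with $\bar h$ below any given bound*. The same holds for $h$.

If $\bar h\le(d-2)/2$, then $\tau\le d-2$ and $w$ has at most $d-2$ letters. A singlet then requires $|\ell_2|\le d-2$.

Suppose infinitely many terms of (2.3) have $\bar h\le(d-2)/2$. They come from infinitely many multiplets with $\tau\le d-2$ and $|\ell_2|\le d-2$. By discreteness, $\ell_1\to\infty$ among them. Once $\ell_1>d-2$, the unitarity bound forces $\tau=d-2$, so the primary is conserved and $w$ is empty. The singlet condition then gives $\ell_2=0$. These are conserved symmetric traceless currents of unbounded spin, which an interacting CFT does not have. ∎

### A.2 Linear partial differential equations: proof of Theorem 4

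Put $G(z,y)=F(z,1-y)$ and $f_a(y)=F_a(1-y)$, with $f_a=0$ for $a\notin\mathcal A$. Crossing and the symmetry $z\leftrightarrow\bar z$ give

$$
G(z,y)=\sum_az^af_a(y)=\sum_by^bf_b(z). \tag{A.1}
$$

All terms are nonnegative and all exponents are at least $-\Delta$.

Suppose $F$ obeys a PDE. After multiplying by powers of $z$ and $\bar z$, we may write it as $\sum_{k\ge0}z^kL_k(D_z)F=0$. Each $L_k(t)$ is polynomial in $t$, $\bar z$ and $D_{\bar z}$, and $L_0\ne0$. Comparing coefficients gives

$$
\sum_kL_k(a-k)F_{a-k}=0\qquad\text{for all }a. \tag{A.2}
$$

We will show that $\mathcal A$ meets finitely many classes modulo $\mathbb Z$. This contradicts Proposition 2.

**Step 1: the exponents have countable closure.** Let $\mathcal M$ consist of the smallest element of $\mathcal A$ in each class. For $a\in\mathcal M$, equation (A.2) reads $L_0(a)F_a=0$. Write

$$
L_0(t)=\bar z^m\big(\chi(t,D_{\bar z})+O(\bar z)\big),\qquad \chi\ne0.
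$$

If $\bar z^{e(a)}$ is the lowest power in $F_a$, then $\chi(a,e(a))=0$. Along a bounded sequence of distinct $a$, discreteness gives $e(a)\to\infty$. Every accumulation point of $\mathcal M$ is therefore a root of the leading coefficient of $\chi$ in its second argument. There are finitely many such points.

It follows that $\mathcal B=(\overline{\mathcal M}\cup\{0\})+\mathbb N$ is closed, countable, bounded below, and contains $\mathcal A$.

Call a class modulo $\mathbb Z$ *generic* if it contains none of the following:

- $0$ or $-\Delta$;
- an accumulation point of $\mathcal M$;
- a point of $\frac\tau2-\Delta+\frac12\mathbb Z$, where $\tau$ is an infinitely degenerate twist.

By (FD), all but finitely many classes are generic. A point $b\in\mathcal B$ in a generic class is isolated in $\mathcal B$. By the finiteness statement in A.1, only finitely many plane primaries contribute to $F_b$, and the identity is not among them. Thus (2.5) gives

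$$
f_b(z)=A_b(z)\log(1/z)+B_b(z), \tag{A.3}
$$

with $A_b,B_b$ holomorphic in the unit disc. We have $A_b(0)>0$ if $b\in\mathcal A$, and we set $A_b=B_b=0$ for $b\notin\mathcal A$.

**Step 2: an equation for the twists near $2\Delta$.** Choose $0<\delta<1$ with $\pm\delta\notin\mathcal B$, and put

$$
U(z,y)=\sum_{|a|<\delta}z^af_a(y).
$$

Choose $K$ so that $F_{a-j}=0$ whenever $|a|<\delta$ and $j>K$. Equations (A.2) at $a,a-1,\dots,a-K$ form a triangular system for $F_a,\dots,F_{a-K}$, with diagonal entries $L_0(a-j)$.

Replace $a$ by an indeterminate $t$, and regard the system as defining a left module over $\mathbb C[t]\langle y,\partial_y\rangle$. This ring is a Noetherian domain, so the torsion elements form a submodule. The diagonal entries are nonzero, and descending induction on $j$ shows that every generator is torsion. Hence there is a nonzero operator $M_0(t)$, polynomial in $t$, with $M_0(a)f_a=0$ for all $|a|<\delta$.

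Write $M_0(t)=t^rM(t)$ with $M(0)\ne0$. Then $aM(a)f_a=0$ for all $|a|<\delta$, including $a=0$. After multiplying on the left by a power of $y$, write $M=\sum_jy^jm_j(t,D_y)$. We obtain

$$
\sum_jy^j\,m_j(D_z,D_y)\,D_zU=0, \tag{A.4}
$$

where the polynomials $m_j(0,\cdot)$ are not all zero.

**Step 3: polynomial filters.** To extract one power of $y$ from $U$ we use interpolation, as in the theory of separately analytic functions [26]. The set

$$
\mathcal K=\{2^{-a}:a\in\mathcal B\}\cup\{0\}
$$

is countable and compact, and $\frac12\mathcal K\subset\mathcal K$. Let $E\subset\mathcal K$ be open and closed. A *filter* for $E$ is a sequence of polynomials $R_N$ such that

- $\deg R_N\le2N$, and the absolute values of the coefficients sum to at most $C^N$;
- $\sup_{\mathcal K}\big(|R_N-1_E|+|R_N'|\big)$ tends to zero faster than any exponential in $N$.

Filters exist. A countable compact set has logarithmic capacity zero, so its Fekete polynomials $\omega_N$ satisfy $(\sup_{\mathcal K}|\omega_N|)^{1/N}\to0$ [27, §5.5]. These polynomials are monic of degree $N$, with zeros in $\mathcal K$. Let $\Gamma$ be a cycle in $\mathbb C\setminus\mathcal K$ that winds once around $E$ and not around $\mathcal K\setminus E$, and set

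$$
R_N(x)=\frac1{2\pi i}\oint_\Gamma\Big(1-\frac{\omega_N(x)^2}{\omega_N(\zeta)^2}\Big)\frac{d\zeta}{\zeta-x}.
$$

This is a polynomial of degree less than $2N$. On $\Gamma$ we have $|\omega_N|\ge\operatorname{dist}(\Gamma,\mathcal K)^N$, which gives the bound on its coefficients. The first term in the bracket integrates to $1_E$ on $\mathcal K$ and is locally constant near it. The second term and its $x$-derivative are at most $C^N\sup_{\mathcal K}|\omega_N|$ on $\mathcal K$.

**Step 4: extracting a power of $y$.** Let $\sigma_z$ and $\sigma_y$ be the operators that halve $z$ and $y$. Let $b$ lie in a generic class, and let $Q_N$ be any filter for $\{2^{-b}\}\cap\mathcal K$. We claim that

$$
Q_N(\sigma_y)U\ \longrightarrow\ y^b\big(A_b(0)\log(1/z)+B_b(0)\big) \tag{A.5}
$$

locally uniformly on $(0,1)^2$.

Let $R_N$ be a filter for $\{2^{-a}:a\in\mathcal B,\ |a|<\delta\}$. Positivity in (A.1) gives

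$$
|R_N(\sigma_z)G-U|\le\epsilon_NG,\qquad|Q_N(\sigma_y)G-y^bf_b(z)|\le\epsilon_NG,
$$

with $\epsilon_N$ decaying faster than any exponential. Also $\sigma_zG\le2^\Delta G$ and $\sigma_yG\le2^\Delta G$. A filter applied to a function bounded by $G$ is therefore bounded by $C^NG$.

Apply $Q_N(\sigma_y)$ to the first difference and $R_N(\sigma_z)$ to the second. The two operators commute, so

$$
|Q_N(\sigma_y)U-y^bR_N(\sigma_z)f_b|\le2C^N\epsilon_NG\longrightarrow0.
$$

For any polynomial $R$ we have $R(\sigma_z)z^m=R(2^{-m})z^m$ and

$$
R(\sigma_z)\big(z^m\log(1/z)\big)=z^m\big[R(2^{-m})\log(1/z)+2^{-m}R'(2^{-m})\log2\big].
$$

All the points $2^{-m}$ with $m\in\mathbb N$ lie in $\mathcal K$, and $R_N$ selects only $m=0$. Applying this to (A.3) proves (A.5).

**Step 5: conclusion.** Let $j_0$ be the smallest $j$ with $m_j(0,\cdot)\ne0$. Let $b\in\mathcal M$ lie in a generic class, and let $Q_N$ be a filter for $\{2^{-b-j_0}\}$. We have $Q_N(\sigma_y)\,y^j=y^jQ_N(2^{-j}\sigma_y)$, and $x\mapsto Q_N(2^{-j}x)$ is a filter for $\{2^{-(b+j_0-j)}\}\cap\mathcal K$.

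Apply $Q_N(\sigma_y)$ to (A.4) and pass to the limit in distributions using (A.5). This gives

$$
\sum_jm_j(0,\,b+j_0-j)\,A_{b+j_0-j}(0)=0.
$$

The terms with $j<j_0$ vanish by the choice of $j_0$. Those with $j>j_0$ vanish because $b$ is minimal in its class. Since $A_b(0)>0$, we get $m_{j_0}(0,b)=0$. This nonzero polynomial has finitely many roots, so $\mathcal M$ is finite. ∎

### A.3 Nonlinear differential equations: proof of Theorem 5

The argument is a version of a theorem of Grigoriev and Singer on formal series with real exponents [28]. We give it in full, because our series continues past the accumulation point and is uncontrolled there.

By (W), the negative part of $\mathcal A$ lies in finitely many translates of a well-ordered set, so it is well ordered. By Proposition 2 it is infinite. Its first elements therefore form a sequence $a_1<a_2<\cdots$ with a limit $\alpha\le0$.

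Fix $\bar z$, and put $f(z)=F(z,\bar z)$, $c_k=F_{a_k}(\bar z)>0$ and $g_n=\sum_{k\le n}c_kz^{a_k}$. For every $j$,

$$
D_z^j(f-g_n)=O(z^{a_{n+1}})\qquad(z\to0^+). \tag{A.6}
$$

For a polynomial $\mathcal P(z;Y_0,\dots,Y_r)$, write $\mathcal P[g]=\mathcal P(z;g,D_zg,\dots,D_z^rg)$. For a multi-index $I$, let $\mathcal P_I=\partial_Y^I\mathcal P/I!$. Taylor's formula reads

$$
\mathcal P[g+e]=\sum_I\mathcal P_I[g]\prod_i(D_z^ie)^{I_i}. \tag{A.7}
$$

Let $v$ denote the lowest exponent of a finite sum of powers of $z$, with $v(0)=\infty$. We say that $\mathcal P$ is *settled at $n$* if $\mathcal P[g_n]\ne0$ and

$$
v(\mathcal P[g_n])<v(\mathcal P_I[g_n])+|I|\,a_{n+1}\qquad\text{for all }I\ne0.
$$

In that case (A.6) and (A.7) show that $\mathcal P[f]$, and $\mathcal P[g_m]$ for all $m\ge n$, have the same leading term as $\mathcal P[g_n]$. In particular $\mathcal P[f]\ne0$. Applying (A.7) to each $\mathcal P_I$ shows that $\mathcal P$ is also settled at every $m\ge n$.

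It remains to prove that every nonzero $\mathcal P$ is settled at some $n$. We use induction on its degree in $Y$. Degree zero is immediate.

Let $\mathcal P$ have positive degree. By induction, all the nonzero $\mathcal P_I$ with $I\ne0$ are settled at some $N$. The numbers $\mu_I=v(\mathcal P_I[g_n])$ are then independent of $n\ge N$. Put $\mu=\min_{|I|=1}\mu_I$, which is finite.

Suppose $|I|\ge2$ and $\mathcal P_I\ne0$. Choose $J\le I$ with $|J|=1$. Since $\mathcal P_J$ is settled at $N$,

$$
\mu\le\mu_J<\mu_I+(|I|-1)a_{N+1}<\mu_I+(|I|-1)\alpha.
$$

After enlarging $N$ we may therefore assume that

$$
\mu+\alpha<\mu_I+|I|\,a_{N+1}\qquad\text{for all }|I|\ge2. \tag{A.8}
$$

Now expand around $g_N$. By (A.7) and (A.8), for $n>N$,

$$
\mathcal P[g_n]=\mathcal P[g_N]+z^\mu\Big(\chi(D_z)+\sum_jz^{\nu_j}\chi_j(D_z)\Big)(g_n-g_N)+\big(\text{exponents}>\mu+\alpha\big).
$$

Here $\chi\ne0$ and the $\chi_j$ are polynomials, the $\nu_j$ are finitely many positive numbers, and none of them depends on $n$.

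Consider the coefficient of $z^{\mu+a_n}$. The finite sum $\mathcal P[g_N]$ contributes for only finitely many $n$. The term with $\nu_j$ contributes only if $a_n-\nu_j$ is one of the $a_k$. This too happens for only finitely many $n$, because only finitely many $a_k$ lie below $\alpha-\nu_j$.

For large $n$ the coefficient is thus $\chi(a_n)c_n\ne0$. Hence

$$
v(\mathcal P[g_n])\le\mu+a_n<\mu_I+|I|\,a_{n+1}\qquad\text{for all }I\ne0,
$$

and $\mathcal P$ is settled at $n$. ∎

### A.4 Network integrals: proof of Lemma 6

Write $\partial_i=\partial_{\xi_i}$. Let $\mathcal D_r$ be the set of distributions or analytic functions annihilated by a nonzero operator of total degree at most $r$ in $\xi$ and $\partial_1$.

**Closure under the four operations.**

*Limits.* Suppose $L_ng_n=0$ and $g_n\to g$ in distributions. Normalize the coefficient vector of $L_n$ to have length one. A subsequence converges to an operator $L\ne0$ with $Lg=0$. So $\mathcal D_r$ is closed under limits.

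*Continuation.* An equation with polynomial coefficients persists under analytic continuation.

*Fixing inputs.* For generic values of the fixed inputs, the restricted operator is nonzero. The remaining values are limits of generic ones.

*Sums.* Let $V_N$ be the space of operators of degree at most $N$. Its dimension is a polynomial in $N$, so $2\dim V_N>\dim V_{N+r}$ for some $N$ depending only on $r$ and the number of inputs. For nonzero $L,L'\in V_r$, the subspaces $V_NL$ and $V_NL'$ of $V_{N+r}$ then intersect nontrivially. A nonzero element of the intersection annihilates every linear combination of a solution of $L$ and a solution of $L'$.

**Elementary integrals.** It remains to show that an integral (4.2) lies in $\mathcal D_r$, with $r$ depending only on its size. Let $n$ be the number of inputs, and put $\Psi=e^{-S}\prod_jf_j^{\lambda_j}$ and $f=\prod_jf_j$. We may assume $f\ne0$. Consider the monomials

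$$
\partial_\Theta^\alpha\,\xi^\gamma\,\partial_1^k,\qquad|\alpha|+|\gamma|+k\le N.
$$

Their number grows like $N^{m+n+1}$. Each sends $\Psi$ to $f^{-N}\Psi$ times a polynomial in $(\Theta,\xi)$ of degree at most $CN$, with coefficients in $\mathbb C[\lambda]$. The constant $C$ depends only on the size. These polynomials span a space of dimension $O(N^{m+n})$ over $\mathbb C(\lambda)$.

For some $N=r$ depending only on the size, there is therefore a nontrivial relation

$$
\sum_\alpha\partial_\Theta^\alpha\,L_\alpha(\xi,\partial_1;\lambda)\,\Psi=0,
$$

with coefficients polynomial in $\lambda$. When all $\operatorname{Re}\lambda_j>r+1$, the integrand of (4.2) is $C^r$, decays exponentially together with its derivatives, and satisfies this relation everywhere.

Choose $\alpha$ componentwise minimal with $L_\alpha\ne0$. Multiply the relation by $\Theta^\alpha$ and integrate by parts. Only the term $\alpha$ survives, so $L_\alpha I=0$. This identity continues analytically in $\lambda$. At exponents where $L_\alpha$ vanishes, we take a limit from generic exponents. Induction on the number of operations now proves part (a).

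**One arbitrary measure.** For part (b), use operators in $\xi,\partial_1,\partial_2$ that involve neither $c$ nor $\partial_c$. The closure arguments are unchanged. The monomials $\partial_\Theta^\alpha\xi^\gamma\partial_1^k\partial_2^l$ of degree at most $N$ now grow in number like $N^{m+n+2}$. The polynomials in $(\Theta,\xi,c)$ of degree at most $CN$ span a space of dimension $O(N^{m+n+1})$.

The same argument gives a nonzero operator of bounded degree that annihilates $I(\xi,c)$ for every $c$ and does not depend on $c$. It therefore annihilates any average over $c$. ∎
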